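# A Two-Inequality Proof of the Conditions for Non-Negative Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Plumbley's identifiability theorem for non-negative independent component analysis. It states that, for independent, non-negative, well-grounded sources $\mathbf{s}$ of unit variance and a square orthonormal matrix $\mathbf{U}$, the output $\mathbf{y}=\mathbf{U}\mathbf{s}$ is almost surely non-negative exactly when $\mathbf{U}$ is a permutation matrix. We prove the full theorem with two one-line inequalities and no lemmas. The first bounds a conditional mean of one output, and the second bounds the sum of the entries of $\mathbf{U}$.

**Index Terms:** Independent component analysis, Non-negative sources, Identifiability, Permutation matrices.

## I. INTRODUCTION

Plumbley [1] showed that independent, non-negative, well-grounded sources of finite non-zero variance can be recovered, up to order and scale, from a noiseless linear mixture of full column rank. One whitens the mixture and then applies an orthonormal matrix that makes the outputs non-negative. This result underlies several separation algorithms [2], [3], [4]. The accounts in [3], [4] quote it without proof, and the original is the only published proof of this statement that we know.

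That proof bounds the probability of a negative output from below, using three auxiliary probability inequalities, and ends with a lemma on non-negative orthonormal matrices. In this letter we work with a mean instead of a probability. Means are linear, so the positive and negative terms of an output need no separate treatment, and the three inequalities drop out. A single sum then replaces the lemma.

## II. PROBLEM STATEMENT

We use the setting of [1]. The *sources* $s_1,\dots,s_n$ are mutually independent real random variables with means $\bar s_j$ and unit variance. Each is *non-negative*, meaning $\Pr(s_j<0)=0$, and *well-grounded*, meaning $\Pr(s_j<\delta)>0$ for every $\delta>0$. The sources need not be bounded or have densities.

We observe $\mathbf{z}=\mathbf{A}\mathbf{s}$, where $\mathbf{s}=[s_1,\dots,s_n]^T$ and $\mathbf{A}$ is $m\times n$ of rank $n$. Whitening without centring gives $\mathbf{x}=\mathbf{Q}\mathbf{z}$, with covariance $(\mathbf{Q}\mathbf{A})(\mathbf{Q}\mathbf{A})^T=\mathbf{I}_n$. For any $n\times n$ orthonormal $\mathbf{W}$, the output is then $\mathbf{y}=\mathbf{W}\mathbf{x}=\mathbf{U}\mathbf{s}$, where $\mathbf{U}=\mathbf{W}\mathbf{Q}\mathbf{A}$ is also orthonormal. The problem is to tell from $\mathbf{y}$ whether $\mathbf{U}=[u_{ij}]$ is a permutation matrix.

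We write $\mathbf{1}$ for the vector of $n$ ones and $|\cdot|$ for Euclidean length.

## III. MAIN THEOREM

Two facts are immediate from the hypotheses. We have $|u_{ij}|\le 1$, because the rows of $\mathbf{U}$ are unit vectors. We also have $\bar s_j>0$, because $s_j$ is non-negative and not almost surely constant.

**Theorem 1 (Plumbley [1]):** Suppose that $s_1,\dots,s_n$ are independent, non-negative, well-grounded and of unit variance, and that the $n\times n$ matrix $\mathbf{U}$ satisfies $\mathbf{U}\mathbf{U}^T=\mathbf{U}^T\mathbf{U}=\mathbf{I}_n$. Then $\mathbf{y}=\mathbf{U}\mathbf{s}$ is non-negative with probability 1 if and only if $\mathbf{U}$ is a permutation matrix.

*Proof:* Permuting the sources leaves them non-negative. Conversely, let $\mathbf{y}$ be non-negative with probability 1.

Fix $i$, $j$ and $\delta>0$, and let $B$ be the event that $s_k<\delta$ for all $k\ne j$. Since the sources are independent and well-grounded, $B$ has positive probability and is independent of $s_j$. On $B$, each term $u_{ik}s_k$ with $k\neq j$ is at most $\delta$, so

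$$0\;\le\;E(y_i\mid B)\;\le\;u_{ij}\,\bar s_j+n\delta. \tag{1}$$

Letting $\delta\to0$ gives $u_{ij}\ge0$. Thus every entry lies in $[0,1]$, and by the Cauchy–Schwarz inequality

$$n=\sum_{i,j}u_{ij}^2\;\le\;\sum_{i,j}u_{ij}=\mathbf{1}^T\mathbf{U}\mathbf{1}\;\le\;|\mathbf{1}|\,|\mathbf{U}\mathbf{1}|=n. \tag{2}$$

Equality forces $u_{ij}^2=u_{ij}$ for all $i,j$. Each row and each column is therefore a unit vector of zeros and ones, and so contains exactly one 1. $\blacksquare$

The consequence for cost functions drawn in [1] follows as before. Put $y_i^+=\max(0,y_i)$ and $\hat{\mathbf{x}}=\mathbf{W}^T\mathbf{y}^+$.

**Corollary 1 (Plumbley [1]):** In the setting of Section II, each of the costs $\Pr(\hat{\mathbf{x}}\ne\mathbf{x})$ and $E(|\mathbf{x}-\hat{\mathbf{x}}|^2)$ vanishes exactly when $\mathbf{U}$ is a permutation matrix.

*Proof:* Since $|\mathbf{x}-\hat{\mathbf{x}}|=|\mathbf{y}-\mathbf{y}^+|$, each cost vanishes exactly when $\mathbf{y}$ is non-negative with probability 1. Apply Theorem 1. $\blacksquare$

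## IV. DISCUSSION

The closest earlier argument is that of [1]. We owe to it the plan of first showing that the entries of $\mathbf{U}$ are non-negative, and the idea of making competing sources small. The two proofs carry out this plan differently.

| Task | Proof in [1] | Proof above |
|---|---|---|
| Isolate an entry | Split its row by sign, with a separate case when no entry is positive | Condition on $B$, which does not depend on $\mathbf{U}$ |
| Find its sign | Choose a threshold between the two partial sums, then combine three probability inequalities to reach a contradiction | Take the mean (1) |
| Reach a permutation | Prove a lemma by examining the zero patterns of pairs of rows and pairs of columns | Sum the entries (2) |

Two other short routes can be assembled from related work.

The first uses *pure points*, at which only one source is active. These are familiar from non-negative matrix factorization [5] and convex analysis of mixtures [6]. A matrix that maps a positive point on each axis into the non-negative orthant has non-negative entries, a step used for example in [7]. In Theorem 1, however, pure points may have probability zero. This route must therefore introduce the support of $\mathbf{s}$, show that it contains a positive point on each axis, and transfer an almost sure inequality to those points. Averaging avoids all three steps, since $E(\mathbf{s}\mid B)$ tends to a pure point whether or not that point lies in the support.

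The second uses the fact that minima of independent variables add, as is done for bounded factors in [8]. Here one would need the version for essential infima that may equal $-\infty$. Its usual proof is the product-of-probabilities estimate of [1], so quoting it only moves the work elsewhere. Inequality (1) needs just the additivity of means.

Our saving over these two routes is smaller than our saving over [1]. Both routes must also still pass from non-negative entries to a permutation. That implication is classical, and we claim no novelty for it or for the bounds in (2), which are standard exercises on orthonormal matrices. Our contribution is the conditional-mean step (1), and the reduction of the whole theorem to (1) and (2).

Finally, one might hope to simplify further by conditioning on one source at a time, which would use only pairwise independence. That hypothesis is too weak. Following Bernstein's classical example, let $\mathbf{s}$ be uniform on

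$$(0,0,0),\quad(2,2,0),\quad(2,0,2),\quad(0,2,2).$$

These sources are pairwise independent, non-negative, well-grounded and of unit variance. Take the orthonormal matrix $\mathbf{U}=\tfrac23\mathbf{1}\mathbf{1}^T-\mathbf{I}_3$, known from examples of non-unique factorization [9]. It sends the four points to the origin and the three rearrangements of $(\tfrac23,\tfrac23,\tfrac83)$. The outputs are thus non-negative, although $\mathbf{U}$ is not a permutation matrix.

## V. CONCLUSIONS

We have reproved Plumbley's theorem under its original hypotheses: independent, non-negative, well-grounded sources of unit variance, and a square orthonormal transformation. Averaging a non-negative output while all sources but one are small shows that the matrix has non-negative entries. Summing those entries shows that it is a permutation. Beyond the definitions, the proof uses only the linearity and monotonicity of expectation and the Cauchy–Schwarz inequality.
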